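\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}:}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Resilient Containment Control Over Finite-Rate Links Against Correlated Sensor Attacks With Unknown Bounds: Exact Conditions and the Need for Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlated sensor attack adds almost the same false signal to the measurements of all agents, which must then compare data to recover their own states. This paper determines when such a comparison is possible over links of finite bit rate. We consider containment control of stabilizable heterogeneous linear followers with known models on a fixed digraph. Protocols are deterministic, and the leaders grow at most polynomially and can be tracked in the absence of attacks. The common part of the sensor attack is an arbitrary continuous signal. Its remaining parts, and the derivatives of the actuator attacks, have bounds unknown to the defender. Let $h(U)$ be the entropy of the free motions shared by all followers in a set $U$. We prove that the containment error can be made ultimately bounded if and only if every set $U$ that shares a nondecaying motion receives more than $h(U)$ bits per second from the other followers, and receives at least $h(U)$ over links that lie on directed cycles. If the bounds are known, the second requirement disappears. With unknown bounds, an exponentially unstable follower that lies on no cycle cannot be protected at any finite rates, while one arbitrarily slow return link can make the problem solvable. We also prove that uniform ultimate boundedness with unknown bounds is achievable if and only if the first requirement holds and no follower has an exponentially growing free motion.
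\end{abstract}

\begin{IEEEkeywords}
Attack-resilient control, correlated attacks, data-rate theorems, heterogeneous MAS, unknown bounds.
\end{IEEEkeywords}

\section{Introduction}
Cooperative control of multi-agent systems (MAS) draws on two sources of information, the local sensors and the communication network. An attacker who corrupts many sensors in a coordinated way can pass the usual consistency checks, as in power grid state estimation \cite{liu} and GPS spoofing \cite{tip}. If every sensor is shifted by nearly the same arbitrary signal, no measurement is useful by itself. Resilience then depends on what the network can carry.

One family of defenses identifies and removes the corrupted components, which requires enough components to be intact \cite{pas,faw}. A second family compensates for the attacks through feedback. Within it, Zuo, Zhang, and Wang \cite{zuo} formulated containment control with all sensors and actuators under unbounded attack. The sensor attacks on neighboring followers differ by a signal with an \emph{unknown} bound. They assume that all attack signals have bounded derivatives and leave the relaxation of this assumption open. Later designs admit exponentially growing attacks on the actuators and the observer layer \cite{wang}, or actuator attacks correlated with states and inputs \cite{nem}, but use uncorrupted local measurements. The controllers in \cite{zuo,wang,nem} all exchange real-valued signals. This idealization matters once the derivative bound on the sensor attack is removed. No finite bit rate can then convey even one agent's measurement with bounded error.

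Data-rate theorems give the bit rate needed for stabilization when the encoder observes the plant \cite{tat,nair,mat}. They have been extended to denial-of-service attacks \cite{feng}, and related cut conditions connect decentralized control with network coding \cite{park}. An unknown disturbance bound is no obstacle to finite-rate control in that setting. The encoder sees when its quantizer overflows and reports it, which yields input-to-state stability \cite{lib,sha,zam}. Under a correlated attack, no agent can see an overflow by itself. We know of no earlier result that says whether finite rates still suffice.

This paper answers that question for linear followers with known models, fixed error-free links, and deterministic protocols. We keep the usual reachability, stabilizability, and regulator assumptions and take leaders of at most polynomial growth. The common sensor attack is any continuous signal. Each actuator attack has a bounded derivative or, more generally, a bounded image under a known differential operator. Call a set $U$ of followers \emph{blind} if its members share a nondecaying free motion, and let $h(U)$ be the entropy of their shared motions. Let $R(U)$ be the rate entering $U$ from other followers, and $R^\circ(U)$ the part carried by links on directed cycles. If the attack bounds are known, the exact requirement is $R(U)>h(U)$ for every blind set (Proposition 1). Our main results show that unknown bounds change this answer in two ways.

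$\bullet$ Ultimately bounded containment is achievable if and only if, in addition, $R^\circ(U)\ge h(U)$ for every blind set (Theorem 1). The rate of a link that lies on no cycle is therefore irrelevant to solvability. The same link counts in full once an arbitrarily slow return path closes a cycle. When the topology permits a solution, each follower needs only slightly more than its own entropy (Corollary 1).

$\bullet$ Uniformly ultimately bounded (UUB) containment, the objective of \cite{zuo}, is achievable if and only if, in addition, $h(\{i\})=0$ for every follower $i$ (Theorem 2). One exponentially unstable follower rules it out on every graph and at all finite rates.

Several tools are borrowed. The condition for known bounds has the form suggested by communication for omniscience \cite{csi}. Our code combines linear hashing, in the spirit of \cite{kor}, with random network coding \cite{ho}. Modulo coding has been used for control with side information in \cite{lev}. Coding for unknown side information, without and with feedback, goes back to \cite{hee,dra}. We also use the volume argument of \cite{nair}, the rectangle property of communication protocols \cite{yao}, Lepskii's selection rule \cite{lep}, and uncrossing \cite{fra}. The main new ingredient is an attack with many amplitude scales, each of which costs the defender the full entropy again.

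Section II sets up the model and the two control problems. Section III constructs the protocols and proves the exact conditions. Section IV evaluates them for the agents of \cite{zuo}, and Section V concludes.

\section{Preliminaries and Problem Statement}
We begin with the communication model, and then describe the agents, the attacks, and the objectives.

\subsection{Notations and Graph Theory}
Notations: $\|\cdot\|$ is the Euclidean norm, $[y]$ is a nearest integer vector to $y$, and $\fr$ is the fractional part. Logarithms are to base two. Shannon entropy and mutual information are written $\mathsf H$ and $\mathsf I$.

Graph theory: The nodes of a fixed finite digraph are the followers $\mathscr F$ and the leaders $\mathscr L$. Leaders have no incoming links. A link $\ell$ has a rate $R_\ell\in(0,\infty)$ and delivers one bit, without error, at each time $m/R_\ell$, $m=1,2,\dots$. Put $\bar R=\sum_\ell(R_\ell+1)$. In an interval of length $\tau\ge1$, links of total rate $\rho$ carry at most $\rho\tau+\bar R$ bits, and the whole network carries at most $\bar R\tau$ bits.

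For nonempty $U\subseteq\mathscr F$, let $R(U)$ be the total rate of the links from $\mathscr F\setminus U$ to $U$. Let $R^\circ(U)$ be the total rate of those among them that lie on a directed cycle. A \emph{component} is a strongly connected component of the follower subgraph. A link lies on a cycle exactly when both of its ends are in one component. The set $\mathscr A_i$ consists of follower $i$ and all followers with a path to $i$.

\subsection{Problem Formulation}
Follower $i$ has state $x_i\in\mathbb R^n$, input $u_i$, and measurement $\bar x_i$, with
\begin{align}
\dot x_i&=A_ix_i+B_i(u_i+\delta_i^a),\label{plant}\\
\bar x_i&=x_i+\delta+v_i,\label{sensor}\\
p_i(\mathrm d/\mathrm dt)\,\delta_i^a&=w_i.\label{act}
\end{align}
Here $\delta+v_i$ is the sensor attack, $\delta_i^a$ is the actuator attack, and $p_i$ is a known real monic polynomial of positive degree. Leader $k$ obeys $\dot x_k=Sx_k$ and knows its own state.

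A \emph{scenario} consists of continuous signals $\delta,v_i,w_i$ on $[0,\infty)$ and of the initial data, namely the initial conditions of \eqref{plant}, \eqref{act}, and the leaders. It has \emph{level} $\omega>0$ if
\[
\|v_i(t)\|\le\omega,\quad \|w_i(t)\|\le\omega\quad\text{for all } i,t.
\]
The level places no restriction on $\delta$.

\head{Remark 1} On a connected follower graph, \eqref{sensor} with bounded $v_i$ says that neighboring sensor attacks differ by bounded signals, as in \cite{zuo}. The choice $p_i(s)=s$ gives the actuator attacks of \cite{zuo}. Other choices allow polynomial or exponential growth. We drop the derivative bound on the sensor attacks and the uniform continuity of their differences.

\head{Assumption 1} Every follower can be reached from some leader.

\head{Assumption 2} No eigenvalue of $S$ has positive real part.

\head{Assumption 3} Each pair $(A_i,B_i)$ is stabilizable, and $B_i$ has full column rank.

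\head{Assumption 4} There are matrices $\Gamma_i$ with $S=A_i+B_i\Gamma_i$.
\medskip

Assumption 2 admits ramps and sinusoids, but excludes the exponentially growing leaders allowed in \cite{zuo}. Fix convex weights $\pi_{ik}$ that vanish unless leader $k$ has a path to $i$, for instance the graph weights of \cite{zuo}. The containment error $e$ stacks the vectors $e_i=x_i-x_i^*$, where $x_i^*=\sum_k\pi_{ik}x_k$.

A follower can compute its response to its own input, $x_i^u(t)=\int_0^te^{A_i(t-s)}B_iu_i(s)\,\mathrm ds$. It therefore knows
\begin{equation}
y_i=\bar x_i-x_i^u=z_i+\delta+v_i,\qquad z_i=x_i-x_i^u,\label{y}
\end{equation}
which depends only on the scenario. Conversely, any well-posed causal feedback of $\bar x_i$ and the received bits is a causal function of $y_i$ and those bits. We thus define a \emph{protocol} as a family of deterministic maps of the following kind. A bit sent by follower $i$ at time $t$ depends on $y_i|_{[0,t]}$ and the bits received before $t$. The input $u_i$ is locally integrable, and $u_i(t)$ depends on $y_i|_{[0,t]}$ and the bits received by time $t$. A leader's bits depend on its own state. The maps may use the models, the graph, and a common clock. Memory and computation are not limited.

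Let $\zeta_i$ stack $z_i$ and the derivatives of $\delta_i^a$ of orders $0,\dots,\deg p_i-1$. Then
\begin{equation}
\dot\zeta_i=\vec A_i\zeta_i+\vec B_iw_i,\qquad z_i=\vec C_i\zeta_i.\label{aug}
\end{equation}
This system is observable because $B_i$ is injective. It is stabilizable because, up to state feedback, it is $(A_i,B_i)$ preceded by integrators.

The \emph{free motions} of follower $i$ are the functions $t\mapsto\vec C_ie^{\vec A_it}\zeta$ on $\mathbb R$. They form a space $\mathcal H_i$. The sum $\sum_i\mathcal H_i$ is finite-dimensional and invariant under $\mathrm d/\mathrm dt$. Split it as $X\oplus X^-$, according to the eigenvalues with nonnegative and negative real parts. Let $F$ be the restriction of $\mathrm d/\mathrm dt$ to $X$. We fix a basis and identify $X$ with $\mathbb R^d$.

\head{Definition 1} Let $V_i=\mathcal H_i\cap X$. For nonempty $U\subseteq\mathscr F$, put
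\[
V_U=\bigcap_{i\in U}V_i,\qquad h(U)=\frac{\tr(F|_{V_U})}{\ln2}.
\]
The set $U$ is \emph{blind} if $V_U\ne\{0\}$.
\medskip

The eigenvalues of $F$ have nonnegative real parts. Hence $h\ge0$, and $h(U)$ does not increase when $U$ is enlarged. Also, $h(\{i\})=0$ exactly when no eigenvalue of $A_i$ and no root of $p_i$ has positive real part.

\head{Definition 2} A protocol is \emph{ultimately bounded at level $\omega$} if there is $b$ such that $\limsup_{t\to\infty}\|e(t)\|\le b$ in every scenario of level $\omega$. It is \emph{UUB at level $\omega$} if there are $b$ and, for each $a\ge0$, a time $t_a$ such that $\|e(t)\|\le b$ for $t\ge t_a$ in every scenario of level $\omega$ whose initial data have norm at most $a$.
\medskip

When the bounds are unknown, one protocol must serve all levels, although $b$ and $t_a$ may depend on the level.

\head{Problem 1} Find a protocol that is ultimately bounded at every level.

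\head{Problem 2} Find a protocol that is UUB at every level.

\section{Distributed Attack-Resilient Controller Design and Its Limits}
Assumptions 1--4 hold throughout this section. We first give the control structure and the code, then the attacks used for the converses, and finally the main results.

\subsection{Control Structure}
\emph{Division of the links.} On each link, call a bit \emph{slow} if its index is a perfect square, and \emph{fast} otherwise. The slow bits relay finitely many infinite strings along fixed paths, each link serving its strings in rotation. If the $m$th bit of a string is available at its origin by time $m$, it can be delivered on a fixed schedule by time $O(m^2)$.

A \emph{channel of rate $\rho$} is a set of bit slots of which every interval of length $\tau\ge1$ contains at least $\rho\tau-O(\sqrt\tau)$. The fast bits of link $\ell$ form a channel of rate $R_\ell$. Number them consecutively. For $\nu=1,2,\dots$, those whose number is an odd multiple of $2^{\nu-1}$ form \emph{subchannel} $\nu$. The subchannels are disjoint and have rates $2^{-\nu}R_\ell$.

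Leader $k$ uses the slow bits to send all its descendants a self-delimiting description of the integer part of $x_k(0)$, followed by the binary digits of the fractional part. They learn $x_k(0)$ with error $O(2^{-c\sqrt t})$ for some $c>0$, while $\|e^{St}\|$ grows at most polynomially. So follower $i$ has an estimate $\hat x_i^*$ whose error is bounded and tends to zero, both uniformly for bounded initial data.

\emph{Local observations.} Let $\iota_i$ map $\zeta$ to the free motion that it generates. By observability, $\iota_i$ is an isomorphism onto $\mathcal H_i$, and it transforms $\vec A_i$ into $\mathrm d/\mathrm dt$. Let $\xi_i(t)\in V_i$ be the $X$-component of $\iota_i\zeta_i(t)$.

Free motions are analytic, so they are determined by their values on $[-1,0]$. Choose a bounded linear map $L:C([-1,0],\mathbb R^n)\to X$ that is the identity on $X$ and zero on $X^-$. At each integer time $t\ge1$, follower $i$ computes $Y_i(t)=L\,y_i(t+\cdot)$. On $[-1,0]$, the function $z_i(t+\cdot)$ differs from $\iota_i\zeta_i(t)$ by $O(\omega)$. With $\Delta(t)=L\,\delta(t+\cdot)$, we obtain
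\begin{equation}
\begin{aligned}
Y_i(t)&=\xi_i(t)+\Delta(t)+\phi_i(t),\\
\xi_i(t+1)&=e^F\xi_i(t)+\psi_i(t),
\end{aligned}\label{model}
\end{equation}
where $\|\phi_i\|,\|\psi_i\|\le c_0\omega$ for a constant $c_0$ independent of the scenario.

\emph{Local control law.} Suppose that follower $i$ has an estimate $\hat\xi_i(t)\in V_i$ at each integer time, with $\hat\xi_i(0)=0$. For use in the control law only, replace it by zero if its norm exceeds $e^{t^2}$. For $0\le s<1$, put $\hat\zeta_i(t+s)=\iota_i^{-1}e^{Fs}\hat\xi_i(t)$, and denote its first two blocks by $\hat z_i$ and $\hat\delta_i^a$. With $\hat x_i=x_i^u+\hat z_i$ and $A_i+B_iK_i$ Hurwitz, apply
\begin{equation}
u_i=K_i\hat x_i+(\Gamma_i-K_i)\hat x_i^*-\hat\delta_i^a.\label{control}
\end{equation}
This is the form of control law used in \cite{zuo}, with different estimates.

\head{Lemma 1} Suppose that there is $\beta$ such that every scenario of level $\omega$ has a time $t_*$ with $\|\hat\xi_i(t)-\xi_i(t)\|\le\beta$ for all $i$ and all integers $t\ge t_*$. Then \eqref{control} is ultimately bounded at level $\omega$. If $t_*$ depends only on $\omega$ and a bound $a$ on the initial data, then it is UUB at level $\omega$.

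\head{Proof} Assumption 4 gives $\dot e_i=(A_i+B_iK_i)e_i+B_if_i$, where
\[
f_i=K_i(\hat z_i-z_i)+(\Gamma_i-K_i)(\hat x_i^*-x_i^*)+\delta_i^a-\hat\delta_i^a.
\]
Since $\xi_i$ grows at most exponentially, the replacement by zero stops after a time that depends only on $t_*,\beta,\omega,a$. Until then, the cap $e^{t^2}$ bounds $f_i$ in terms of the same quantities. The $X^-$-component of $\iota_i\zeta_i$ is $O(\omega+ae^{-\mu t})$ for some $\mu>0$. So afterwards $f_i$ is $O(\beta+\omega)$ plus a term that tends to zero uniformly for initial data bounded by $a$. Both claims follow because $A_i+B_iK_i$ is Hurwitz. \done
\medskip

\emph{Hindsight estimates.} Suppose that no set $\mathscr A_i$ is blind. Let $P_j$ be the orthogonal projector onto $V_j^\perp$. Then $\sum_{j\in\mathscr A_i}P_j$ is invertible, and we define
\begin{equation}
\begin{aligned}
\check\Delta_i(t)&=\Big(\sum_{j\in\mathscr A_i}P_j\Big)^{-1}\sum_{j\in\mathscr A_i}P_j[Y_j(t)],\\
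\check\xi_i(t)&=(I-P_i)\big([Y_i(t)]-\check\Delta_i(t)\big).
\end{aligned}\label{hind}
\end{equation}
Because $P_j\xi_j=0$, we have, after enlarging $c_0$,
\begin{equation}
\|\check\Delta_i-\Delta\|\le c_0(\omega+1),\quad\|\check\xi_i-\xi_i\|\le c_0(\omega+1).\label{hinderr}
\end{equation}
Moreover, $\check\xi_i(t)$ depends only on the differences $[Y_j(t)]-[Y_i(t)]$, $j\in\mathscr A_i$. The data in \eqref{hind} will reach follower $i$ only after long delays.

\subsection{A Code for One Level}
The next lemma carries a past estimate forward to the present. Its encoders do not use that estimate, so the decoder may receive it at any later time.

\head{Lemma 2} Consider a finite digraph of channels with rates $\rho_\ell>0$, and an $F$-invariant subspace $W_j\subseteq X$ for each node $j$. For a nonempty node set $U$, let $W_U=\bigcap_{j\in U}W_j$, let $h_W(U)=\tr(F|_{W_U})/\ln2$, and let $\rho(U)$ be the rate entering $U$. Suppose that
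\begin{equation}
\rho(U)>h_W(U)\quad\text{whenever }W_U\ne\{0\}.\label{rho}
\end{equation}
For every $\kappa>0$ there are a block length $T\in\mathbb N$, a constant $b$, encoders, and decoders with the following properties. Call $1,1+T,1+2T,\dots$ the block starts.

(a) The bits sent in a block $(s,s+T]$ are determined by the vectors $Y_j(s)\in X$ that the nodes hold at its start.

(b) Let the encoders run from a block start $t_0$ on. Suppose that for $t\ge t_0$ the $Y_j$ satisfy \eqref{model} for some sequences $\Delta(t)\in X$ and $\xi_j(t)\in W_j$, with $\|\phi_j\|,\|\psi_j\|\le\kappa$. Given any point of $W_i$ within $\kappa$ of $\xi_i(t_0)$, decoder $i$ computes from its data on $[t_0,t]$ a point of $W_i$ within $b$ of $\xi_i(t)$, for every integer $t\ge t_0$.

\head{Proof} Rescale so that $\kappa=1$. Let $T=m^2$ with $m$ large. All constants, including those in $O(\cdot)$, are independent of $m$, except for the final $b$. In this proof $P_j$ projects orthogonally onto $W_j^\perp$. Define
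\[
\mathcal E=\{x\in X:\|e^{-FT}x\|\le2^m\}.
\]
Since $\|e^{-Ft}\|$ grows at most polynomially, $\mathcal E$ contains any fixed ball when $m$ is large.

\emph{Encoders.} At a block start $s$, node $j$ forms $q_j=[P_jY_j(s)]$. Then $\|q_j-P_j\Delta(s)\|\le c_1:=1+\sqrt d$. Divide the block into $m$ rounds of length $m$. In each round, channel $\ell$ can carry an integer in $\{0,\dots,Q_\ell-1\}$, where $\log Q_\ell\ge\rho_\ell m-O(\sqrt m)$. Let $q_j^r$ be the integer vector consisting of $q_j$ and everything that $j$ receives in rounds $1,\dots,r$. In round $r$, node $j$ sends
\begin{equation}
\big\lfloor Q_\ell\fr(\alpha_{\ell r}^\top q_j^{r-1})\big\rfloor\label{enc}
\end{equation}
on each outgoing channel $\ell$. The real vectors $\alpha_{\ell r}$ are chosen below. This gives (a).

\emph{Critical differences.} For a family $g=(g_j)$ of vectors in $\mathbb Z^d$, let $U(g)=\{j:g_j=0\}$. Call $g$ \emph{critical} if $U(g)\ne\emptyset$, $W_{U(g)}\ne\{0\}$, and some $D\in4\mathcal E$ satisfies
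\begin{equation}
\|g_j-P_jD\|\le2c_1\quad\text{for all }j.\label{crit}
\end{equation}
For nonempty $U$, the expression $\max_{j\in U}\|P_jD\|$ is a norm on $X/W_U$. Hence \eqref{crit} and $U(g)\ne\emptyset$ imply
\begin{equation}
\operatorname{dist}(D,W_{U(g)})\le c_2\label{dist}
\end{equation}
for a constant $c_2$. For critical $g$ with $U(g)=U$, the point $D$ is thus within $c_2$ of $W_U\cap5\mathcal E$. This ellipsoid is the image under $e^{FT}$ of a ball of radius $5\cdot2^m$ in $W_U$, and it contains the unit ball of $W_U$. By volume comparison, $2^{h_W(U)T+O(m)}$ unit balls cover it. Each ball accounts for $O(1)$ families $g$. So at most $2^{h_W(U)T+O(m)}$ critical families have $U(g)=U$.

\emph{Choice of the encoders.} We claim that the $\alpha_{\ell r}$ can be chosen so that, whenever $q-q'$ is critical, the inputs $q$ and $q'$ lead to different final vectors $q_j^m$ at every node $j$.

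For real $x,x'$ and a positive integer $Q$, there are $\sigma,\sigma'\in\{0,1\}$ with
\[
\lfloor Q\fr x\rfloor-\lfloor Q\fr x'\rfloor=\lfloor Q\fr(x-x')\rfloor+\sigma-Q\sigma'.
\]
Fix a critical $g$ and one of the $2^{O(m)}$ patterns $(\sigma_{\ell r},\sigma'_{\ell r})$. Put $g_j^0=g_j$. Obtain $g_j^r$ from $g_j^{r-1}$ by appending, for each channel $\ell$ from a node $j'$ to $j$, the integer
\begin{equation}
\lfloor Q_\ell\fr(\alpha_{\ell r}^\top g_{j'}^{r-1})\rfloor+\sigma_{\ell r}-Q_\ell\sigma'_{\ell r}.\label{diff}
\end{equation}
For any inputs with $q-q'=g$, the differences of the vectors $q_j^r$ equal $g_j^r$ for some pattern. The sets $U_r=\{j:g_j^r=0\}$ decrease with $r$. It suffices to make $U_m$ empty for all critical $g$ and all patterns.

Draw all entries of the $\alpha_{\ell r}$ independently and uniformly from $[0,1)$. Let $\epsilon>0$ be a common slack in \eqref{rho}. There are polynomially many in $m$ possible chains $U(g)=U_0\supseteq\dots\supseteq U_m\ne\emptyset$. Fix one. In all but $O(1)$ rounds it has $U_r=U_{r-1}$, and then \eqref{diff} must vanish on every channel entering $U_{r-1}$. For these channels $g_{j'}^{r-1}$ is a nonzero integer vector. Given the earlier rounds, their fractional parts are therefore independent and uniform. The conditional probability that \eqref{diff} vanishes on all of them is at most
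\[
\prod_\ell Q_\ell^{-1}\le2^{-\rho(U_{r-1})m+O(\sqrt m)}.
\]
Since $W_{U_{r-1}}\supseteq W_{U_0}\ne\{0\}$, we have $\rho(U_{r-1})\ge h_W(U_0)+\epsilon$. So the chain has probability at most $2^{-(h_W(U_0)+\epsilon)T+O(m^{3/2})}$. The sum over chains, patterns, and critical families is at most $2^{-\epsilon m^2+O(m^{3/2})}<1$. This proves the claim.

\emph{Decoder.} Suppose that at a block start $s$, node $i$ has a prediction $\bar\xi\in W_i$ with $\xi_i(s)-\bar\xi\in\mathcal E$. At $s=t_0$ the given point is such a prediction. For $s\le t<s+T$ the decoder outputs $e^{F(t-s)}\bar\xi$, whose error is at most a constant $b$.

At time $s+T$ it selects $\Delta'\in X$ and integer vectors $q'=(q'_j)$ such that
\[
Y_i(s)-\bar\xi-\Delta'\in2\mathcal E,\qquad\|q_j'-P_j\Delta'\|\le c_1\ \text{ for all }j,
\]
and such that $q'$ reproduces the observed vector $q_i^m$. The true pair $(\Delta(s),q)$ qualifies. (If the hypotheses of (b) fail and no pair qualifies, take $\Delta'=0$.) Now $D=\Delta(s)-\Delta'$ lies in $4\mathcal E$, and $g=q-q'$ satisfies \eqref{crit} with $i\in U(g)$. By the claim, $g$ is not critical. Hence $W_{U(g)}=\{0\}$, and \eqref{dist} gives $\|D\|\le c_2$.

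Thus $\xi^+=(I-P_i)(Y_i(s)-\Delta')$ is within $c_2+1$ of $\xi_i(s)$. Take $e^{FT}\xi^+$ as the next prediction. Its error, multiplied by $e^{-FT}$, has norm at most
\[
c_2+1+\sum_{r=1}^T\|e^{-Fr}\|\le2^m.
\]
The error therefore lies in $\mathcal E$, and (b) follows by induction. \done

\subsection{Masking Attacks}
Let $\Phi:X\to\mathbb R^n$ be evaluation at zero, so that $\Phi e^{Fs}f=f(s)$. The \emph{defect} of a continuous, piecewise $C^1$ curve $\eta$ in $X$ is $\sup\|\dot\eta-F\eta\|$.

\head{Lemma 3} There is a constant $c_3$ such that the following holds for every curve $\eta:[0,t_1]\to V_i$ with $t_1\ge1$, $\eta(0)=0$, and defect at most $\gamma$.

(a) One can add to $v_i$ and $w_i$ continuous signals of norm at most $c_3\gamma$, depending linearly and causally on $\eta$, so that $y_i$ changes by exactly $\Phi\eta$. We call this \emph{injecting} $\eta$ at $i$.

(b) Suppose that the signals $z_i$ of two scenarios differ by the change that this injection produces. If the inputs $u_i$ agree on $[0,t_1]$, and $\|x_i\|\le b$ on $[t_1-1,t_1]$ in both scenarios, then $\|\eta(t_1)\|\le c_3(b+\gamma)$.

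\head{Proof} Choose $\vec K_i$ with $\vec A_i+\vec B_i\vec K_i$ Hurwitz, and solve
\[
\dot\chi=(\vec A_i+\vec B_i\vec K_i)\chi-\iota_i^{-1}(\dot\eta-F\eta),\quad\chi(0)=0.
\]
Then $\chi=O(\gamma)$. Adding $\vec K_i\chi$ to $w_i$ changes $\zeta_i$ by $\iota_i^{-1}\eta+\chi$, and hence $z_i$ by $\Phi\eta+\vec C_i\chi$. Adding $-\vec C_i\chi$ to $v_i$ gives (a).

In (b), the states $x_i$ differ by $\Phi\eta+\vec C_i\chi$. For $s\in[-1,0]$ it follows that $\|\Phi e^{Fs}\eta(t_1)\|\le2b+O(\gamma)$. The maximum of the left side over $s$ is a norm of $\eta(t_1)$. \done
\medskip

Fix a protocol, a level $\omega$, and a set $\mathcal C\subseteq\mathscr F$. Consider the scenarios of level $\omega$ with zero initial data and with $v_j=w_j=0$ for $j\notin\mathcal C$. In these, the leaders send fixed bits and $e_i=x_i$. A \emph{history} is the restriction of such a scenario to an interval $[0,t_0]$. It is \emph{at rest} if $\delta$ and all $v_j,w_j$ vanish at $t_0$. It is \emph{locked with bound $b$} if it is at rest and every extension within this class satisfies $\|e(t)\|\le b$ for $t\ge t_0$.

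\head{Lemma 4} If $e$ is bounded in each scenario of this class, then every history has a locked extension.

\head{Proof} Any history can be brought to rest in one time unit by moving its signals linearly to zero. Suppose that some history has no locked extension. For $r=1,2,\dots$, bring the current history to rest and then extend it until $\|e\|>r$. The union of these histories is a scenario of the class. By causality, its error is unbounded. \done
\medskip

\emph{Pulse trains at many scales.} Fix $U$ with $h=h(U)>0$, a number $\epsilon\in(0,h)$, and an integer $J$. For a length $\tau\ge3$ and $\theta$ in the unit ball of $V_U$, define the \emph{pulse}
\[
\eta_\theta(s)=\min\{s,1,\tau-s\}\,e^{Fs}\theta,\quad0\le s\le\tau,
\]
and put $\eta_\theta=0$ elsewhere. Up to time $\tau-1$, its defect is at most $\gamma_0=\max_{0\le s\le1}\|e^{Fs}\|$, whatever $\tau$ is.

We construct scales $\nu=1,\dots,J$ in turn. Let $M_\mu$ be the largest value of $\|\Phi\eta_\theta(s)\|$ over the pulses of an earlier scale $\mu$, and put
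\begin{equation}
\omega_\nu=2c_3\gamma_0+2\sum_{\mu<\nu}M_\mu.\label{levels}
\end{equation}
At this point, each proof that uses the construction will supply an error bound $b_\nu$ for the level $\omega_\nu$. Let $\Theta_\nu$ be a maximal subset of the unit ball of $V_U$ whose distinct elements satisfy
\begin{equation}
\|e^{F(\tau_\nu-1)}(\theta-\theta')\|>D_\nu:=c_3(b_\nu+2\gamma_0).\label{sep}
\end{equation}
By maximality and volume comparison, $|\Theta_\nu|\ge2^{h(\tau_\nu-1)}D_\nu^{-\dim V_U}$. We choose an integer $\tau_\nu\ge\max\{3,\bar R/\epsilon\}$ so large that
\begin{equation}
\log|\Theta_\nu|\ge(h-\epsilon)\tau_\nu.\label{size}
\end{equation}
The pulses of scale $\nu$ are those with $\tau=\tau_\nu$ and $\theta\in\Theta_\nu$.

Let $\Lambda=\prod_\nu\tau_\nu$, and let a starting time $t_0$ be given. For each $\nu$, divide $(t_0,t_0+\Lambda]$ into windows of length $\tau_\nu$, with left endpoints $s_{\nu r}$. A choice of symbols $\theta_{\nu r}\in\Theta_\nu$ defines
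\begin{equation}
\delta_\nu(t)=\sum_r\Phi\eta_{\theta_{\nu r}}(t-s_{\nu r}),\qquad\delta=\sum_{\nu=1}^J\delta_\nu.\label{train}
\end{equation}
We write $\delta_{<\nu}=\sum_{\mu<\nu}\delta_\mu$. By \eqref{levels}, an attacker of level $\omega_\nu$ can use the $v_j$ to cancel or imitate all scales below $\nu$.

\subsection{Main Results}
We first record the benchmark in which the level is known.

\head{Proposition 1} Under Assumptions 1--4, for any given $\omega>0$, a protocol that is UUB at level $\omega$ exists if and only if
\begin{equation}
R(U)>h(U)\quad\text{for every blind set }U.\label{C1}
\end{equation}
If \eqref{C1} fails, every protocol has a scenario of level $\omega$ with zero initial data and unbounded error.

\head{Proof} \emph{Sufficiency.} Since $R(\mathscr A_i)=0$, no set $\mathscr A_i$ is blind, so \eqref{hind} is defined. Each follower $j$ uses the slow bits to send its descendants the residues of $[Y_j(1)]$ modulo $2,4,8,\dots$, one binary digit at a time. By \eqref{model}, the differences $[Y_j(1)]-[Y_i(1)]$ are $O(a+\omega+1)$, whatever $\delta$ is. Follower $i$ guesses them by taking residues of least absolute value. After a time that depends only on $a$ and $\omega$, its guesses are exact and yield $\check\xi_i(1)$.

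Run the code of Lemma 2 on the fast bits between followers, with $W_j=V_j$ and $\kappa=c_0(\omega+1)$. At every integer time, follower $i$ reruns its decoder from $t_0=1$ with its current guess of $\check\xi_i(1)$. By \eqref{hinderr} and Lemmas 1 and 2, the protocol is UUB at level $\omega$.

\emph{Necessity.} Let $U$ be blind with $R(U)\le h=h(U)$. Suppose that $e$ is bounded in every scenario of level $\omega$ with zero initial data. Lemma 4, with $\mathcal C=\mathscr F$, gives a locked history on some $[0,t_0]$ with a bound $b$. Continue it by zero signals.

Let $\eta$ be any curve in $V_U$ that vanishes up to $t_0$ and has defect at most $\gamma=\omega/c_3$. Inject it at every $i\in U$, and set $\delta=-\Phi\eta$ after $t_0$. The signals $y_i$, $i\in U$, do not depend on $\eta$. So the inputs in $U$ are determined by the bits that enter $U$ from other followers.

For a string of these bits on $(t_0,t_0+r]$, let $\Omega$ be the closure of the set of values $\eta(t_0+r)$ over the curves that produce it. By Lemma 3(b), the diameter of $\Omega$ is at most $c_3(b+2\gamma)$.

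Let $\beta_r$ be the number of entering bits in $(t_0+r,t_0+r+1]$, and let $d'=\dim V_U$. Curves of defect at most $\gamma$ reach a fixed ball $\mathcal B\subset V_U$ from zero in unit time. Given a set $\Omega_r$ at step $r$, the $2^{\beta_r}$ sets belonging to the continuations of its string therefore cover $e^F\Omega_r+\mathcal B$. Start from $\Omega_0=\{0\}$ and always take a continuation of largest volume. For $a_r=\operatorname{vol}(\Omega_r)^{1/d'}$ and $a_*=\operatorname{vol}(\mathcal B)^{1/d'}$, the Brunn--Minkowski inequality gives
\[
a_{r+1}\ge2^{-\beta_r/d'}\big(2^{h/d'}a_r+a_*\big).
\]
Any $l$ consecutive numbers $\beta_r$ sum to at most $hl+\bar R$. Hence $a_r\ge r\,a_*2^{-(h+\bar R)/d'}\to\infty$, which contradicts the diameter bound. \done
\medskip

We can now solve Problem 1.

\head{Theorem 1} Under Assumptions 1--4, Problem 1 is solvable if and only if \eqref{C1} holds and
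\begin{equation}
R^\circ(U)\ge h(U)\quad\text{for every blind set }U.\label{C2}
\end{equation}
If either condition fails, every protocol has a scenario of finite level with zero initial data and unbounded error.

\head{Proof} \emph{Sufficiency.} Each follower $j$ uses the slow bits to send its descendants self-delimiting descriptions of $[Y_j(1)],[Y_j(2)],\dots$. The backlog is unbounded, but each entry eventually arrives. Thus follower $i$ eventually learns $\check\Delta_j(t)$ and $\check\xi_j(t)$ for each $t$ and each $j\in\mathscr A_i$.

For a component $\mathcal C$, call a follower outside $\mathcal C$ with a link into $\mathcal C$ a \emph{helper}. Let $\mathcal N$ consist of $\mathcal C$ and its helpers. Put $W_j=V_j$ on $\mathcal C$ and $W_j=\{0\}$ for helpers. For $\nu\ge1$, take as channels all fast bits of the links inside $\mathcal C$, and subchannel $\nu$ of the links from helpers into $\mathcal C$. If $W_U\ne\{0\}$, then $U$ is a blind subset of $\mathcal C$. By \eqref{C1} and \eqref{C2},
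\[
\rho(U)=(1-2^{-\nu})R^\circ(U)+2^{-\nu}R(U)>h(U).
\]
Lemma 2 with $\kappa=2^\nu$ therefore gives a code $(\mathcal C,\nu)$ with some bound $b_{\mathcal C,\nu}$.

We next specify which code $\mathcal C$ should use. All $i\in\mathcal C$ have the same $\check\Delta_i$, denoted $\check\Delta_{\mathcal C}$. Define
\begin{align*}
\kappa_{\mathcal C}(t)={}&\sqrt d+\max_{j\in\mathcal N}\big\|[Y_j(t)]-\check\xi_j(t)-\check\Delta_{\mathcal C}(t)\big\|\\
&+\max_{j\in\mathcal C}\big\|\check\xi_j(t+1)-e^F\check\xi_j(t)\big\|.
\end{align*}
By \eqref{model} and \eqref{hinderr}, this is $O(\omega+1)$. Taking the components in topological order, let $\nu_{\mathcal C}$ be the least $\nu\ge1$ with
\begin{equation}
2^\nu\ge\sup_t\kappa_{\mathcal C}(t)+\max_{\mathcal C'}b_{\mathcal C',\nu_{\mathcal C'}}.\label{nu}
\end{equation}
Here $\mathcal C'$ runs over the components that contain helpers of $\mathcal C$, and an empty maximum is zero. By induction, $\nu_{\mathcal C}$ is bounded by a function of $\omega$.

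Each $i\in\mathcal C$ evaluates this recursion, for $\mathcal C$ and its upstream components, with the suprema restricted to the data received so far. Its result equals $\nu_{\mathcal C}$ after a finite time. Indeed, once the upstream values are correct, the result is a nondecreasing integer that is at most $\nu_{\mathcal C}$, and its limit satisfies \eqref{nu}.

The protocol has three rules.
\begin{enumerate}
\item A member of $\mathcal C$ runs the encoder of $(\mathcal C,\nu)$ for its current value of $\nu$.
\item A helper $j$ runs the encoders of $(\mathcal C,\nu)$ for all $\nu$ at once, on their disjoint subchannels, with $Y_j-\hat\xi_j$ in place of $Y_j$. These encoders need no incoming bits.
\item To compute $\hat\xi_i(t)$, member $i$ takes the latest block start $t_0$ of its current code for which it knows $\check\xi_i(t_0)$. It runs the decoder from that point on its stored data. If there is no such block start, it outputs zero.
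\end{enumerate}

We show by induction over the components that
\begin{equation}
\|\hat\xi_i(t)-\check\xi_i(t)\|\le b_{\mathcal C,\nu_{\mathcal C}}\quad\text{for }i\in\mathcal C\text{ and large }t.\label{ind}
\end{equation}
From some block start on, all members use code $(\mathcal C,\nu_{\mathcal C})$, and all helpers satisfy \eqref{ind} for their own components. The encoder inputs then satisfy \eqref{model} with $\check\Delta_{\mathcal C}$ in place of $\Delta$, with $\check\xi_j$ in place of $\xi_j$ for members, and with zero in place of $\xi_j$ for helpers. By \eqref{nu}, the residuals have norm at most $2^{\nu_{\mathcal C}}$. The time $t_0$ in rule 3 tends to infinity with $t$, so Lemma 2(b) gives \eqref{ind}. Together with \eqref{hinderr} and Lemma 1, this solves Problem 1.

\emph{Necessity.} Proposition 1 covers the failure of \eqref{C1}. Suppose that $R^\circ(U)<h(U)$, and that some protocol keeps $e$ bounded in every scenario of finite level with zero initial data. Choose a component $\mathcal C$ that meets $U$. Replacing $U$ by $U\cap\mathcal C$ neither increases $R^\circ$ nor decreases $h$, so we may assume $U\subseteq\mathcal C$. Put $h=h(U)$ and $\epsilon=(h-R^\circ(U))/4$, and take $J\ge\bar R/\epsilon$.

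We construct the $J$ scales together with $J$ locked histories that share one signal $\delta$. At stage $\nu$, take the history with the $\delta$ built so far and with all $v_j=w_j=0$. At the first stage, start from $\delta(0)=0$. Apply Lemma 4 with level $\omega_\nu$ and set $\mathcal C$. This gives a locked history, whose bound is the number $b_\nu$ required in \eqref{sep}. Extend the earlier histories by the new piece of $\delta$ and by $v_j=w_j=0$. They remain locked. At the end, all $J$ histories are defined on one interval $[0,t_0]$.

Continue $\delta$ by \eqref{train}, with independent and uniformly distributed symbols. Let $\mathsf M$ be the string of bits entering $\mathcal C$ during $(t_0,t_0+\Lambda]$. Every follower upstream of $\mathcal C$ has $y_j=\delta$, and there is no path to it from $\mathcal C$. Hence $\mathsf M$ is the same function of the symbols for all $J$ histories, whatever $v_j$ and $w_j$ are inside $\mathcal C$.

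Let $Z_{\nu r}$ consist of all symbols of scales above $\nu$ and the symbols of scale $\nu$ before window $r$. The chain rule gives
\[
\sum_{\nu,r}\mathsf I(\mathsf M;\theta_{\nu r}\mid Z_{\nu r})\le\mathsf H(\mathsf M)\le\bar R\Lambda\le\epsilon J\Lambda=\sum_{\nu,r}\epsilon\tau_\nu.
\]
So there is a pair $(\nu,r)$ such that, with $\theta=\theta_{\nu r}$ and $Z=Z_{\nu r}$,
\begin{equation}
\mathsf I(\mathsf M;\theta\mid Z)\le\epsilon\tau_\nu.\label{weak}
\end{equation}

Put $s=s_{\nu r}$ and $t_1=s+\tau_\nu-1$. Extend the $\nu$th history to $t_1$ as follows. After $t_0$, set $w_j=0$ and $v_j=-\delta_{<\nu}$ for all $j\in\mathcal C$. In addition, inject $-\eta_\theta(\cdot-s)$ at every $i\in U$. By \eqref{levels} this extension has level $\omega_\nu$, so $\|e\|\le b_\nu$ on $[t_0,t_1]$.

Up to time $s$, the signals $y_j$, $j\in\mathcal C$, are functions of $Z$. All bits sent inside $\mathcal C$ up to $s$ are thus functions of $(Z,\mathsf M)$. For $i\in U$, the injection cancels the current pulse in $y_i$, so $y_i$ is a function of $Z$ up to $t_1$. Let $\mathsf M'$ be the bits sent from $\mathcal C\setminus U$ to $U$ during $(s,t_1]$. Then
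\[
\mathsf H(\mathsf M')\le R^\circ(U)\tau_\nu+\bar R\le(R^\circ(U)+\epsilon)\tau_\nu,
\]
and $(Z,\mathsf M,\mathsf M')$ determines the inputs in $U$ up to $t_1$.

In any two outcomes, the signals $z_i$, $i\in U$, differ by the injection of a difference of two pulses, which has defect at most $2\gamma_0$. By Lemma 3(b) and \eqref{sep}, equal inputs force equal values of $\theta$. So $(Z,\mathsf M,\mathsf M')$ determines $\theta$. Using \eqref{size} and \eqref{weak}, we obtain
\begin{align*}
(h-\epsilon)\tau_\nu&\le\mathsf H(\theta\mid Z)\le\mathsf I(\mathsf M;\theta\mid Z)+\mathsf H(\mathsf M')\\
&\le(R^\circ(U)+2\epsilon)\tau_\nu.
\end{align*}
This contradicts $h-R^\circ(U)=4\epsilon$. \done
\medskip

The settling time of this protocol depends on the attack. The next theorem shows exactly when such dependence can be avoided.

\head{Theorem 2} Under Assumptions 1--4, Problem 2 is solvable if and only if \eqref{C1} holds and $h(\{i\})=0$ for every follower $i$.

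\head{Proof} \emph{Sufficiency.} Here $h$ vanishes identically. So for each $\nu$, the subchannels $\nu$ of the links between followers satisfy \eqref{rho} with $W_j=V_j$. Run on them the code of Lemma 2 with $\kappa=2^\nu$, for all $\nu$ at once. We may take the bounds $b_\nu$ of these codes to be nondecreasing. Initialize all decoders as in Proposition 1, and call their outputs $\hat\xi_i^\nu(t)$.

At time $t$, follower $i$ uses the output with the least index $\nu\le t$ for which
\[
\|\hat\xi_i^\nu(t)-\hat\xi_i^\mu(t)\|\le2b_\mu\quad\text{whenever }\nu\le\mu\le t.
\]
Let $\nu_*$ be the least index with $2^{\nu_*}\ge c_0(\omega+1)$. After a time depending only on $a$ and $\omega$, we have $t\ge\nu_*$, and each output with $\mu\ge\nu_*$ is within $b_\mu$ of $\xi_i(t)$. Then $\nu_*$ passes the test, so the selected index is at most $\nu_*$. The selected output is therefore within $3b_{\nu_*}$ of $\xi_i(t)$, and Lemma 1 applies.

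\emph{Necessity.} Condition \eqref{C1} is necessary by Proposition 1. Suppose that a protocol solves Problem 2 and that $h=h(\{i\})>0$. Construct the scales with $U=\{i\}$, $\epsilon=h/2$, and $J>2\bar R/h$, taking for $b_\nu$ the UUB bound at level $\omega_\nu$. Choose $t_0$ beyond the $J$ settling times for zero initial data.

Consider the scenarios with zero initial data, all $v_j=w_j=0$, and $\delta$ given by \eqref{train}. By \eqref{size}, there are at least $2^{Jh\Lambda/2}>2^{\bar R\Lambda}$ choices of symbols. Two different choices, with signals $\delta$ and $\delta'$, thus produce the same bits on all links up to $t_0+\Lambda$.

Let $\nu$ be the largest scale at which these choices differ. Let $s$ start the first window of that scale in which they differ, and put $t_1=s+\tau_\nu-1$. On $[0,t_1]$,
\[
\delta-\delta'=\Phi\eta+\delta_{<\nu}-\delta'_{<\nu},
\]
where $\eta$ is the difference of two distinct pulses starting at $s$.

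Form a third scenario with zero initial data and common attack $\delta'$. Set $v_i=\delta_{<\nu}-\delta'_{<\nu}$ and then inject $\eta$ at $i$. After $t_1$, bring it to rest and continue by zero signals. It has level $\omega_\nu$ by \eqref{levels}. Up to $t_1$, follower $i$ observes $y_i=\delta$, as in the first scenario. Every other follower observes $\delta'$, as in the second. By induction over the transmission times, all three scenarios produce the same bits up to $t_1$.

Hence $u_i$ is the same on $[0,t_1]$ in the first and third scenarios. Both have level $\omega_\nu$, so Lemma 3(b) gives $\|\eta(t_1)\|\le D_\nu$. This contradicts \eqref{sep}. \done

\head{Corollary 1} Under Assumptions 1--4, a digraph admits finite rates that make Problem 1 solvable if and only if every component $\mathcal C$ has $h(\mathcal C)=0$ and every blind component has an incoming link from a follower outside it. In that case, for any $\epsilon>0$, the rates can be chosen so that each follower $i$ receives a total rate below $h(\{i\})+\epsilon$. It must always receive at least $h(\{i\})$.

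\head{Proof} Necessity and the last claim follow from Theorem 1, since $R^\circ(\mathcal C)=0$. Conversely, assume the stated conditions. A set with $h(U)>0$ contains no whole component, so a link on a cycle enters it. A set that no follower link enters contains a component with the same property, so it is not blind.

We can thus choose nonnegative rates on the links lying on cycles, with least sum subject to $R^\circ(U)\ge h(U)$ for all nonempty $U$. Call $U$ tight if equality holds. For intersecting $U,U'$, we have $V_{U\cap U'}\supseteq V_U+V_{U'}$ and $V_{U\cup U'}=V_U\cap V_{U'}$. Taking traces gives
\[
h(U\cap U')+h(U\cup U')\ge h(U)+h(U').
\]
The cut function $R^\circ$ satisfies the reverse inequality. Hence intersecting tight sets have a tight intersection. By minimality, each link of positive rate into $i$ enters a tight set. If there are such links, they all enter the intersection $U_i$ of these sets, so their total rate is at most $h(U_i)\le h(\{i\})$. Adding a small positive rate to every link gives \eqref{C1} and preserves \eqref{C2}. \done

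\head{Remark 2} A growth envelope cannot replace \eqref{act}. Suppose that $\delta_i^a$ is only known to be continuous with $\|\delta_i^a(t)\|\le g(t)$, where $g>0$ increases to infinity. If some protocol kept $e$ bounded, the proof of Lemma 4 would give a locked history. On a later interval $[s,s+1]$, let $\delta_i^a$ be a fixed unit bump times an amplitude in $[0,g(s)]$, and let $\delta$ cancel the response in $y_i$. At most $2^{\bar R}$ inputs $u_i$ are possible on this interval. Each keeps the error within the locked bound only for a set of amplitudes of bounded diameter. This fails for large $s$. In particular, the exponential envelopes of \cite{wang} cannot be combined with an arbitrary common sensor attack at finite rates.

\head{Remark 3} We do not use \cite[Theorem 1]{zuo}. As stated, it has no hypothesis on shared motions, and one is needed even with ideal links. Let all followers be double integrators with $A_i=S$, and let $z(t)=c\,(t,1)^\top$ with $c\ne0$. Shift every follower's initial state by $z(0)$ and apply the sensor attack $-z$, which has a bounded derivative. All measurements are unchanged, while all follower states move by the unbounded signal $z$.

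\section{Numerical Example}
We evaluate the conditions exactly for the six followers of \cite{zuo}. No simulation is involved. The data are $p_i(s)=s$ and
\begin{align*}
A_{1,2}&=\begin{bmatrix}2&-3\\4&-4\end{bmatrix},&B_{1,2}&=\begin{bmatrix}1\\3\end{bmatrix},\\
A_{3,4}&=\begin{bmatrix}2&0\\3&3\end{bmatrix},&B_{3,4}&=\begin{bmatrix}-1\\-2\end{bmatrix},\\
A_{5,6}&=\begin{bmatrix}-5&2\\4&-3\end{bmatrix},&B_{5,6}&=\begin{bmatrix}2\\-1\end{bmatrix}.
\end{align*}
The leader matrix $S=\left[\begin{smallmatrix}1&-2\\1&-1\end{smallmatrix}\right]$ has eigenvalues $\pm\mathrm i$, and Assumptions 2--4 hold.

The matrices $A_{1,2}$ and $A_{5,6}$ are Hurwitz. The constant free motions are the vectors $z$ with $A_iz\in\operatorname{im}B_i$. Hence
\begin{align*}
V_1=V_2&=\operatorname{span}\{(5,2)^\top\},\\
V_3=V_4&=\operatorname{span}\{(3,1)^\top,\ e^{2t}(1,-3)^\top,\ e^{3t}(0,1)^\top\},\\
V_5=V_6&=\operatorname{span}\{(4,3)^\top\}.
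\end{align*}
The blind sets are the nonempty subsets of $\{1,2\}$, of $\{3,4\}$, and of $\{5,6\}$. The subsets of $\{3,4\}$ have $h=5/\ln2\approx7.21$ bit/s, and the others have $h=0$.

Let all leaders send to follower 1, and connect the followers by
\[
1\leftrightarrow5,\quad1\to2,\quad5\to6,\quad1\to3,\quad3\to4.
\]
Give the last two links $8$ bit/s each, and all others any positive rates. Then \eqref{C1} holds, so UUB containment is achievable for any known level.

If the level is unknown, we have $R^\circ(\{3,4\})=0$. By Theorem 1, every protocol can be driven to an unbounded error, however much the rates are increased. A link $4\to3$ does not help. A link $4\to1$ of any positive rate places both $8$ bit/s links on a cycle, and Problem 1 becomes solvable. Follower 1 needs nothing from follower 4 to estimate its own state. The return link serves to tell it at which scale to encode. By Theorem 2, Problem 2 is unsolvable for these followers on every graph.

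\section{Conclusion}
Under Assumptions 1--4, we have characterized the finite link rates at which deterministic protocols achieve containment against an arbitrary common sensor attack and the actuator attacks \eqref{act}. With known bounds, a cut condition is exact. With unknown bounds, the entropy must be carried by links on cycles, and uniform ultimate boundedness is possible only at zero entropy. The protocols establish these limits but are not efficient: they use growing memory and exhaustive decoding, and their transients can be very large. Efficient codes, randomized protocols, and exponentially growing leaders remain to be studied.

\begin{thebibliography}{99}
\bibitem{liu} Y. Liu, P. Ning, and M. K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol. 14, no. 1, 2011.
\bibitem{tip} N. O. Tippenhauer, C. P\"opper, K. B. Rasmussen, and S. \v{C}apkun, ``On the requirements for successful GPS spoofing attacks,'' in \emph{Proc. ACM CCS}, 2011.
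\bibitem{pas} F. Pasqualetti, A. Bicchi, and F. Bullo, ``Consensus computation in unreliable networks: A system theoretic approach,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 1, 2012.
\bibitem{faw} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.
\bibitem{zuo} S. Zuo, Y. Zhang, and Y. Wang, ``Resilient containment control of heterogeneous multi-agent systems against unbounded sensor and actuator attacks,'' arXiv:2301.07823, 2023.
\bibitem{wang} Y. Wang, M. Rajabinezhad, D. Panagou, and S. Zuo, ``Certified resilient collision-free control framework for heterogeneous multi-agent systems against exponentially unbounded FDI attacks,'' arXiv:2501.00973, 2025.
\bibitem{nem} M. Nematollahi, K. Khorasani, and N. Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257, 2026.
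\bibitem{tat} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 7, 2004.
\bibitem{nair} G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proc. IEEE}, vol. 95, no. 1, 2007.
\bibitem{mat} A. S. Matveev and A. V. Savkin, \emph{Estimation and Control over Communication Networks}. Birkh\"auser, 2009.
\bibitem{feng} S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, ``Data rates for stabilizing control under denial-of-service attacks,'' arXiv:1809.04892, 2018.
\bibitem{park} S. Y. Park and A. Sahai, ``Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence,'' arXiv:1308.5045, 2013.
\bibitem{lib} D. Liberzon and D. Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 5, 2007.
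\bibitem{sha} Y. Sharon and D. Liberzon, ``Input to state stabilizing controller for systems with coarse quantization,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 4, 2012.
\bibitem{zam} M. Zamani and G. Yang, ``Input-to-state stabilization of linear systems under data-rate constraints,'' arXiv:2603.28016, 2026.
\bibitem{csi} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 12, 2004.
\bibitem{kor} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
\bibitem{ho} T. Ho \emph{et al.}, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.
\bibitem{lev} O. Lev and A. Khina, ``Schemes for LQG control over Gaussian channels with side information,'' arXiv:2004.03927, 2020.
\bibitem{hee} C. Heegard and T. Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
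\bibitem{dra} S. C. Draper, ``Universal incremental Slepian--Wolf coding,'' in \emph{Proc. Allerton Conf.}, 2004.
\bibitem{yao} A. C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. ACM STOC}, 1979.
\bibitem{lep} O. V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol. 35, no. 3, 1991.
\bibitem{fra} A. Frank, ``Kernel systems of directed graphs,'' \emph{Acta Sci. Math. (Szeged)}, vol. 41, 1979.
\end{thebibliography}

\end{document}
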